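\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{Th}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{The Smoothed Complexity of Smoothing Methods\\ for Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smoothed complexity of the family of smoothing methods introduced by Haddou and Maheux. The family is indexed by $\lambda\ge1$ and contains the exponential smoothing ($\lambda=1$) and the central path ($\lambda=2$). Take any monotone linear complementarity problem in dimension $n$, and move its bounds by a noise of size $\sigma$. If the trajectory has size at most $R$, Newton continuation finds an exact solution in an expected number of iterations $\widetilde O(\sqrt n\,(nR/\sigma)^{|1/\lambda-1/2|})$. The matrix is not perturbed and does not enter the bound. For methods that follow the trajectory, the exponent of $\sigma$ is optimal for every $\lambda$, and the exponent of $n$ is optimal for $\lambda\le2$.
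\end{abstract}

\section{Introduction}

Given $F(x)=Mx+q$ on $\R^n$, the linear complementarity problem asks for a vector $x$ such that
\begin{equation}\label{lcp}
x\ge0,\qquad F(x)\ge0,\qquad x^\top F(x)=0 .
\end{equation}
We work under the monotonicity assumption
$$h^\top Mh\ge0\quad\text{for all }h\in\R^n .\leqno(H0)$$
The matrix need not be symmetric, so linear and convex quadratic programs are included.

Haddou and Maheux \cite{HM} approximate (\ref{lcp}) by the equations $\theta(x_i/r)+\theta(F_i(x)/r)=1$ and let $r$ decrease to $0$. With $\psi=1-\theta$, these equations read $H_r(x)=0$, where
$$
H_r(x)=\big(G_r(x_i,F_i(x))\big)_{i=1}^n,\qquad G_r(x,s)=r\,\psi^{-1}\big(\psi(x/r)+\psi(s/r)\big).
$$
Their study of the concavity of $G_r$ singles out one family of functions. Up to a rescaling of $r$, it consists of the solutions of $\psi'=-\psi^\lambda$, $\psi(0)=1$:
\begin{equation}\label{family}
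\psi(t)=e^{-t}\quad(\lambda=1),\qquad \psi(t)=\big(1+(\lambda-1)t\big)^{-1/(\lambda-1)}\quad(\lambda>1).
\end{equation}
For $\lambda=2$ the equations are $x_iF_i(x)=r^2$, which define the central path. For $\lambda=1$ one obtains the neural network smoothing of Chen and Mangasarian \cite{CM}. Haddou and Maheux prove convergence and suggest comparing the speeds of the different choices. In their experiments $\lambda=1$ needs fewer iterations than $\lambda=2$, but they give no bound on the number of iterations.

The polynomial bounds known to us concern the central path. They were obtained for interior point methods in \cite{KMY}, and for the Chen--Harker--Kanzow--Smale smoothing in \cite{XB} and recently in \cite{DDLZ}. Other estimates for smoothing methods involve a condition number of $M$, see \cite{BX}. We shall see that for $\lambda\ne2$ the trajectory can have exponentially many turns. These methods are therefore in the position of the simplex method, which is fast in experiments and slow in the worst case. Spielman and Teng \cite{ST} explained this for the simplex method by perturbing the data at random. The optimal dependence on the noise, $\sigma^{-1/2}$, was found by Bach and Huiberts \cite{BH}. For interior point methods, see \cite{DST}.

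Our aim is to give such an analysis, with the exact exponent, for the whole family (\ref{family}). The matrix $M$ and a vector $\bar q$ are arbitrary, and
$$
\begin{array}{c}
q=\bar q+Ma-b,\ \text{ where }a_1,\dots,a_n,b_1,\dots,b_n\text{ are independent}\\
\text{and have densities bounded by }1/\sigma .
\end{array}\leqno(H1)
$$
In the variable $\bar x=x+a$, this is the problem with data $(M,\bar q)$ whose bounds have been moved to $\bar x\ge a$ and $M\bar x+\bar q\ge b$. Models with bounded densities come from \cite{BV}. Perturbations that leave the matrix unchanged were used for the simplex method in \cite{KS,BBHK}. Put
$$
\gamma=\Big|\frac1\lambda-\frac12\Big| .
$$
We prove that Newton continuation solves (\ref{lcp}) exactly in $\widetilde O(\sqrt n\,(nR/\sigma)^\gamma)$ expected iterations. Here $R$ bounds the coordinates of the trajectory, and $\widetilde O$ hides powers of $\log(nR/\sigma)$. For the exponential smoothing the bound is $\widetilde O(n\sqrt{R/\sigma})$, and it is attained up to logarithms.

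We first check that the trajectory exists. Let
$$\Gamma=\{(X,S):\psi(X)+\psi(S)=1\}.$$
This curve is the graph of a decreasing bijection of $(0,\infty)$. A point $x$ is \emph{strictly feasible} if $x>0$ and $F(x)>0$.

\begin{lem}\label{exist}
Assume $(H0)$ and that a strictly feasible point $\hat x$ exists. For each $r>0$ there is a unique $x^{(r)}$ with $(x^{(r)}_i,F_i(x^{(r)}))\in r\Gamma$ for all $i$. It depends smoothly on $(r,q)$.
\end{lem}

\begin{proof}
Let $g$ be the function whose graph is $r\Gamma$, applied componentwise. For $0<\varepsilon\le1$ the operator $F+\varepsilon I-g$ is maximal monotone and strongly monotone, so it has a zero $x$. With $s=g(x)$ and $\hat s=F(\hat x)+\varepsilon\hat x$, monotonicity gives
\begin{equation}\label{apriori}
\hat s^\top x+\hat x^\top s\le\hat x^\top\hat s+x^\top s .
\end{equation}
On $r\Gamma$ we have $x_is_i=o(x_i+s_i)$ at infinity. Hence $(x,s)$ stays bounded as $\varepsilon\to0$, and any limit point is a solution. Two distinct solutions would satisfy $(x-x')^\top(s-s')<0$, against $(H0)$. Finally $M-\operatorname{diag}g'(x)$ is positive definite, so the implicit function theorem applies.
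\end{proof}

Section 2 describes the Newton step and a norm in which it converges quadratically. Section 3 contains the algorithm, its complexity, and a version with Gaussian noise and an explicit starting point. Section 4 proves the lower bounds. The letters $c,C$ denote positive constants that depend only on $\lambda$, and $\asymp$ means equality up to such constants. Scalar functions act componentwise on vectors.

\section{The smoothing functions and the Newton step}

We parametrize $\Gamma$ by $v\in\R$. Set $\alpha=1/(1+e^v)$, $\beta=1-\alpha$ and
$$
X(v)=\psi^{-1}(\alpha),\qquad S(v)=\psi^{-1}(\beta)=X(-v),\qquad X_0=X(0).
$$
Thus $\min(X,S)\le X_0\le\max(X,S)$. From $\psi'=-\psi^\lambda$ we get
$$
A:=X'=\alpha^{1-\lambda}\beta,\qquad B:=-S'=\alpha\beta^{1-\lambda},\qquad w:=AB=(\alpha\beta)^{2-\lambda},
$$
and $B/A=e^{-\lambda v}$. Moreover $A'/A=\alpha+(\lambda-1)\beta$ and $B(v)=A(-v)$. This identity and an integration from $-\infty$ give
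\begin{equation}\label{reg}
|A'|\le\lambda A,\qquad |B'|\le\lambda B,\qquad A\le\lambda X,\qquad B\le\lambda S .
\end{equation}
For $\lambda>1$ they also give $X\asymp A$ and $S\asymp B$. We shall use as well
\begin{equation}\label{sizes}
\min(X,S)\asymp e^{-|v|},\qquad w\asymp e^{(\lambda-2)|v|},\qquad e^{|v|}\le1/\psi(\max(X,S)).
\end{equation}
The parameter is extended to all pairs $x,s>0$ by
$$
v_r(x,s)=\log\frac{\psi(s/r)}{\psi(x/r)} ,
$$
which has the sign of $x-s$. For a strictly feasible vector $x$ we write $v_r(x)=v_r(x,F(x))\in\R^n$.

\medskip
\noindent{\bf Two examples}:
\begin{enumerate}
\item For $\lambda=2$ we have $X=e^v$, $S=e^{-v}$ and $w=1$.
\item For $\lambda=1$ we have $A=\beta$, $B=\alpha$ and $v_r(x,s)=(x-s)/r$. The weight $w$ is exponentially small in $|x-s|/r$. This is the source of the difficulty.
\end{enumerate}

For $v\in\R^n$, we also write $A,B$ for the corresponding diagonal matrices. By $(H0)$ the matrix $B+MA$ is invertible. We set
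$$P=(B+MA)^{-1}B,\qquad\text{so that}\qquad I-P=(B+MA)^{-1}MA .$$

\begin{lem}\label{tangent}
Let $x$ be strictly feasible and $v=v_r(x)$. The Newton iterate $x^+$ of $x$ for $H_r$ satisfies
$$
x^+=r(X+A\delta),\qquad F(x^+)=r(S-B\delta),\qquad(B+MA)\delta=S-MX-q/r .
$$
If any point $\tilde x$ is written $\tilde x=r(X+Ay')$, $F(\tilde x)=r(S-By)$, then
\begin{equation}\label{star}
\delta=Py+(I-P)y' .
\end{equation}
\end{lem}

\begin{proof}
The gradient of $G_r$ at $(x,s)$ is $(\alpha^\lambda,\beta^\lambda)$, evaluated at $v_r(x,s)$. It is constant on each level curve of $v_r$, and these curves are connected. So $G_r$ has the same affine approximation at $(x,s)$ as at the point $r(X,S)$ of $r\Gamma$. This approximation vanishes exactly on the tangent to $r\Gamma$ at that point, which gives the first assertion. For the second, $F(\tilde x)=M\tilde x+q$ means $S-MX-q/r=By+MAy'$.
\end{proof}

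For a vector $\mu\ge0$ let $|y|_\mu=(\sum_i\mu_iy_i^2)^{1/2}$. The norm $|\cdot|_w$ is adapted to $(H0)$, but Newton's method needs control of $\|\cdot\|_\infty$. We compare the two through the numbers
$$\ell_i=P_{ii}(1-P_{ii}).$$
Define
$$
\mu_i=w_i\max_j\frac{\ell_j}{w_j}\quad(\lambda\le2),\qquad\quad \mu_i=w_i\min(1,n\ell_i)\quad(\lambda>2),
$$
and $\|y\|_v=\|y\|_\infty+|y|_\mu$. Mixed norms of this form were used by Lee and Sidford \cite{LS} for weighted central paths. The norm is monotone in $|y_1|,\dots,|y_n|$, and $\|y^2\|_v\le\|y\|_v^2$.

\begin{lem}\label{matrix}
Let $P^\circ$ be the off-diagonal part of $P$.
\begin{enumerate}
\item[(i)] $0\le P_{ii}\le1$ and $|Py|_w\le|y|_w$.
\item[(ii)] $\|P^\circ y\|_v\le6|y|_\mu$. Hence $P$ and $I-P$ have norm at most $7$ for $\|\cdot\|_v$.
\item[(iii)] If $\|v-v'\|_\infty\le1$, then $\|\cdot\|_{v'}\le C\|\cdot\|_v$.
\end{enumerate}
\end{lem}

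\begin{proof}
Let $W=AB$ and $D=BA^{-1}$. Then $\Pi:=W^{1/2}PW^{-1/2}=(I+N)^{-1}$, where $N=D^{-1/2}MD^{-1/2}$ satisfies $(H0)$. If $h=\Pi y$, then $y^\top h=h^\top(I+N)h\ge\|h\|_2^2$. The same holds for $\Pi^\top$. This proves (i). Taking for $y$ a coordinate vector, we also get
\begin{equation}\label{rows}
\sum_{j\ne i}\Pi_{ij}^2\le\ell_i,\qquad\sum_{j\ne i}\Pi_{ji}^2\le\ell_i .
\end{equation}

By (i), $|P^\circ y|_w\le2|y|_w$. If $\lambda\le2$, it follows that $|P^\circ y|_\mu\le2|y|_\mu$, and (\ref{rows}) gives
$$|(P^\circ y)_i|\le(\ell_i/w_i)^{1/2}|y|_w\le|y|_\mu .$$
If $\lambda>2$, then $w\ge1$ and $\|\cdot\|_v\le2|\cdot|_w$. Write $y=y'+y''$, where $y'$ keeps the coordinates with $n\ell_j\ge1$. Then $|P^\circ y'|_w\le2|y|_\mu$. By (\ref{rows}) and the Cauchy--Schwarz inequality,
$$|P^\circ y''|_w\le\sum_j(\ell_jw_j)^{1/2}|y''_j|\le|y|_\mu .$$
This proves (ii).

The matrix $\tilde P=APA^{-1}$ equals $(D+M)^{-1}D$, and $D=\operatorname{diag}(e^{-\lambda v})$. Hence $d\tilde P=-\lambda\tilde P\operatorname{diag}(dv)(I-\tilde P)$, and
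$$
dP_{ii}=-\lambda\Big(\ell_i\,dv_i-\sum_{j\ne i}\Pi_{ij}\Pi_{ji}\,dv_j\Big).
$$
By (\ref{rows}), $|d\ell_i|\le|dP_{ii}|\le2\lambda\ell_i\|dv\|_\infty$. So $\ell_i$ changes by a bounded factor between $v$ and $v'$. The same is true of $w_i$, which gives (iii).
\end{proof}

We measure the distance to the trajectory by
$$\nu(x,r)=\|\delta\|_v,\qquad v=v_r(x).$$
One inversion of $B+MA$ yields both $\nu(x,r)$ and $x^+$.

\begin{prop}\label{newton}
There is $c_0>0$, depending only on $\lambda$, with the following properties. Let $x$ be strictly feasible, $v=v_r(x)$, $v^*=v_r(x^{(r)})$ and $\nu=\nu(x,r)$.
\begin{enumerate}
\item[(i)] If $\|v-v^*\|_\infty\le1$, then $\nu\le C\|v-v^*\|_{v^*}$.
\item[(ii)] If $\nu\le c_0$, then $x^+$ is strictly feasible and
$$\nu(x^+,r)\le\frac{\nu^2}{2c_0},\qquad\|v-v^*\|_\infty\le\frac{\nu}{2c_0}.$$
\end{enumerate}
\end{prop}

\begin{proof}
(i) Use (\ref{star}) with $\tilde x=x^{(r)}$. By (\ref{reg}), $|y_i|$ and $|y_i'|$ are at most $C|v_i-v_i^*|$. Lemma \ref{matrix} concludes.

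(ii) Let $\nu$ be small. By (\ref{reg}) we can write
$$X+A\delta=X(v+\delta'),\qquad S-B\delta=S(v+\delta''),$$
where $\delta'_i$ and $\delta''_i$ are $\delta_i+O(\delta_i^2)$. So $x^+$ is strictly feasible. Each coordinate of
$$v^+:=v_r(x^+)=\log\beta(v+\delta'')-\log\alpha(v+\delta')$$
lies between those of $v+\delta'$ and $v+\delta''$. Now use (\ref{star}) at $v^+$, with $\tilde x=x^+$. The numbers $y_i,y_i'$ are $O(\delta_i^2)$, so $\nu(x^+,r)\le C\nu^2$ by Lemma \ref{matrix}. Also $\|v^+-v\|_\infty\le2\nu$. When the step is repeated, the vectors $v$ therefore converge and move by at most $4\nu$ in total. At the limit $\delta=0$, so the limit is $v^*$. It remains to take $c_0$ small enough.
\end{proof}

We may and do assume $c_0\le1/(2\lambda)$.

\section{Convergence and complexity estimate}

Fix $r_0>0$. Put $r(t)=r_0e^{-t}$ and $v(t)=v_{r(t)}(x^{(r(t))})$ for $t\ge0$. At the point $v(t)$ let
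$$
\pi_i=P_{ii}\ \text{ if }v_i\ge0,\qquad\pi_i=1-P_{ii}\ \text{ if }v_i<0,
$$
and define $\kappa(t)\ge1$ by
$$
\kappa^2=n+n\max_i\frac{\pi_i}{w_i}\quad(\lambda\le2),\qquad\quad\kappa^2=n+\sum_iw_i\min(1,n\pi_i)\quad(\lambda>2).
$$
We have $\ell_i\le\pi_i$, and $w\le1$ when $\lambda\le2$. Therefore
\begin{equation}\label{sup}
\|y\|_{v(t)}\le2\kappa(t)\|y\|_\infty .
\end{equation}
The first lemma says that $t$ can be increased by about $1/\kappa$ at a time.

\begin{lem}\label{step}
(i) If $|v_i(t)|\le2$, then $|\dot v_i(t)|\le C\kappa(t)$.

(ii) There is $c_1>0$ such that the following holds for $0<h\le1$. If $\nu(x,r(t))\le c_0h$ and
\begin{equation}\label{good}
h\,\kappa(t+h)+\int_t^{t+h}\kappa\le c_1,
\end{equation}
then $\nu(x,r(t+h))\le c_0$.
\end{lem}

\begin{proof}
Differentiating $S-MX=q/r$ along the trajectory gives
\begin{equation}\label{vdot}
-\dot v=r\frac{dv}{dr}=P\,\frac SB-(I-P)\frac XA .
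\end{equation}
For (ii), put $t'=t+h$, $r=r(t)$ and $r'=r(t')$. By Proposition \ref{newton}, we have $\|v_r(x)-v(t)\|_\infty\le h$, and it is enough to show that
\begin{equation}\label{goal}
\|v_{r'}(x)-v(t')\|_{v(t')}\le Cc_1
\end{equation}
for small $c_1$, with $C$ independent of $c_1$.

\emph{First case: $\lambda>1$.} The ratios $S/B$ and $X/A$ are bounded. So $\|\dot v\|_v\le C\kappa$ by (\ref{sup}) and Lemma \ref{matrix}, and (i) follows. By (\ref{good}), $v$ moves by at most $1$ on $[t,t']$ in the maximum norm. The norms along this interval are then uniformly equivalent, and $\|v(t)-v(t')\|_{v(t')}\le Cc_1$. Next, $\tau|\psi'(\tau)|/\psi(\tau)\le1/(\lambda-1)$ for $\tau>0$, so $\|v_{r'}(x)-v_r(x)\|_\infty\le Ch$. Thus $\|v_{r'}(x)-v(t)\|_\infty\le Ch$, and (\ref{sup}) gives (\ref{goal}).

\emph{Second case: $\lambda=1$.} The ratios are now unbounded, and we follow $u=rv=x^{(r)}-F(x^{(r)})$ instead of $v$. Let
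$$z=\frac{\alpha X+\beta S}{\alpha\beta},\qquad\text{so that}\qquad0\le z\le C(1+|v|)\le Cw^{-1/2}.$$
Since $v=X-S$, we have $S/B+v=\beta z$ and $X/A-v=\alpha z$. Then (\ref{vdot}) becomes
$$\frac{du}{dr}=(P-\operatorname{diag}\alpha)\,z .$$
Now $|z|_w\le C\sqrt n$, hence $|z|_\mu\le C\kappa$. Also $|P_{ii}-\alpha_i|\le\pi_i+2w_i$, hence $|P_{ii}-\alpha_i|z_i\le C\kappa$. Lemma \ref{matrix} yields
$$
\Big\|\frac{du}{dr}\Big\|_\infty\le C\kappa,\qquad\Big|\frac{du}{dr}\Big|_w\le C\sqrt n .
$$
The first bound proves (i), because $\dot v=v-du/dr$. It also gives, for $\tau\in[t,t']$,
$$\|u(\tau)-u(t')\|_\infty\le Cc_1r'\le r' .$$
So $|v_i(t')|\ge|v_i(\tau)|-1$, and $w(t')\le Cw(\tau)$. This one-sided comparison lets us integrate the second bound, and we get $|u(t)-u(t')|_{w(t')}\le C\sqrt n\,hr'$. Therefore
$$\|u(t)/r'-v(t')\|_{v(t')}\le Cc_1+Ch\,\kappa(t').$$
Finally $v_{r'}(x)-u(t)/r'=e^h(v_r(x)-v(t))$ has maximum norm at most $eh$. We conclude by (\ref{sup}).
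\end{proof}

For $\lambda=1$, the number $\kappa$ may be exponentially large in $\|u\|_\infty/r$. The next lemma shows why this is rare. The number $\pi_i$ is the rate at which the smaller of $x_i,F_i$ responds to a shift of its own bound. A positive monotone quantity cannot stay both small and responsive over a long range of shifts.

We write $\E[Y;\mathcal E]$ for the expectation of $Y$ times the indicator of $\mathcal E$. All events are understood to include strict feasibility.

\begin{lem}\label{random}
Assume $(H0)$ and $(H1)$. For fixed $r>0$, $i$ and $k\ge0$, at the point $x^{(r)}$,
$$
\E\big[\pi_i\,;\,|v_i|\ge k\big]\le C\,\frac{re^{-k}}\sigma,\qquad\Prob(|v_i|\le2)\le C\,\frac r\sigma .
$$
\end{lem}

\begin{proof}
Let $x=rX(v)$ and $s=rS(v)$. Differentiating $S-MX=(\bar q+Ma-b)/r$ at fixed $r$ gives
$r\,dv=PB^{-1}db-(I-P)A^{-1}da$. Hence
$$
\frac{\partial s_i}{\partial b_i}=-P_{ii},\qquad\frac{\partial x_i}{\partial a_i}=-(1-P_{ii}).
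$$
Fix all the random variables except $b_i$. The problem is strictly feasible for $b_i$ in an interval, on which $s_i$ is positive and nonincreasing. So the integral of $P_{ii}$ over $\{b_i:s_i\le\tau\}$ is at most $\tau$. The same reasoning applies to $a_i$. By $(H1)$,
$$
\E[P_{ii}\,;\,s_i\le\tau]\le\tau/\sigma,\qquad\E[1-P_{ii}\,;\,x_i\le\tau]\le\tau/\sigma .
$$
If $v_i\ge k$, then $s_i\le Cre^{-k}$, and if $v_i\le-k$, then $x_i\le Cre^{-k}$. This gives the first bound. If $|v_i|\le2$, both $x_i$ and $s_i$ are at most $Cr$, and we add the two inequalities.
\end{proof}

Let $R\ge\sigma$. From now on $\mathcal E$ is any event on which
$$
\begin{array}{c}
\text{the problem is strictly feasible, and}\\
\|x^{(r)}\|_\infty\le R,\quad\|F(x^{(r)})\|_\infty\le R\quad\text{for all }r\le r_0 .
\end{array}\leqno(H2)
$$
If $\mathcal E$ is nonempty, then $X_0r_0\le R$. We put
$$V=\sqrt n\,(nR/\sigma)^\gamma,\qquad L=2+\log(nR/\sigma).$$

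\begin{prop}\label{moment}
For every $t\ge0$, $\ \E[\kappa(t)^2;\mathcal E]\le CV^2$.
\end{prop}

\begin{proof}
For $\lambda=2$ we have $\kappa^2\le2n$. Let $\lambda\ne2$ and $r=r(t)$. On $\mathcal E$, (\ref{sizes}) gives $|v_i|\le k_*:=-\log\psi(R/r)$. Let $\pi_{i,k}=\pi_i$ if $|v_i|\ge k$, and $\pi_{i,k}=0$ otherwise. We sort the coordinates by the integer part of $|v_i|$. With sums over the integers $0\le k\le k_*$,
\begin{align*}
\max_i\frac{\pi_i}{w_i}&\le C\sum_ke^{(2-\lambda)k}\min\Big(1,\sum_i\pi_{i,k}\Big)&&(\lambda<2),\\
w_i\min(1,n\pi_i)&\le C\sum_ke^{(\lambda-2)k}\min(1,n\pi_{i,k})&&(\lambda>2).
\end{align*}
Note that $|2-\lambda|=2\gamma\lambda$, and that $\min(1,y)\le y^{2\gamma}$ because $2\gamma\le1$. In both cases Lemma \ref{random} gives
\begin{align*}
\E[\kappa^2;\mathcal E]&\le n+Cn\sum_ke^{2\gamma\lambda k}\min\Big(1,\frac{nre^{-k}}\sigma\Big)\\
&\le n+Cn\Big(\frac{nr}\sigma\Big)^{2\gamma}\sum_ke^{2\gamma(\lambda-1)k}.
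\end{align*}
If $\lambda>1$, the last sum is geometric and $e^{(\lambda-1)k_*}=1+(\lambda-1)R/r$. If $\lambda=1$, it has at most $1+R/r$ terms, all equal to $1$, and $2\gamma=1$. In both cases it is at most $C(R/r)^{2\gamma}$.
\end{proof}

We can now state the method. It uses full Newton steps for $H_r$. It tries to divide $r$ by $e$, and bisects the attempt when the new system is too far from the current point. It needs neither $\sigma$ nor $R$.

\medskip
\noindent{\bf Procedure} $\mathrm{Advance}(t,h)$.
\begin{enumerate}
\item Apply Newton steps for $H_{r(t)}$ to the current point $x$, at least one, until $\nu(x,r(t))\le c_0h$.
\item If $\nu(x,r(t+h))>c_0$, call $\mathrm{Advance}(t,h/2)$ and then $\mathrm{Advance}(t+h/2,h/2)$.
\end{enumerate}

\noindent{\bf Algorithm.} Start from a strictly feasible $x$ with $\nu(x,r_0)\le c_0$. For $j=0,1,2,\dots$:
\begin{enumerate}
\item Let $I=\{i:x_i>F_i(x)\}$. If $M_{II}$ is invertible, solve $F_i(y)=0$ for $i\in I$, $y_i=0$ for $i\notin I$. Stop if $y$ solves (\ref{lcp}).
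\item Call $\mathrm{Advance}(j,1)$.
\end{enumerate}

A call begins with $\nu(x,r(t))\le c_0$ and ends with $\nu(x,r(t+h))\le c_0$, so Proposition \ref{newton} applies to every Newton step. The stopping test is a usual finite termination device, see \cite{Ye}. We count every matrix inversion as one \emph{iteration}, including those of the tests.

\begin{Th}\label{main}
Assume $(H0)$ and $(H1)$, and let $(H2)$ hold on $\mathcal E$. Almost surely on $\mathcal E$, the algorithm stops at an exact solution of (\ref{lcp}). Its number of iterations $T$ satisfies
$$
\E[T;\mathcal E]\le C\sqrt n\,\Big(\frac{nR}\sigma\Big)^{|1/\lambda-1/2|}L\log L ,
$$
where $C$ depends only on $\lambda$.
\end{Th}

\begin{proof}
Let $p_j$ be the probability that $\mathcal E$ holds and $\mathrm{Advance}(j,1)$ is called. We first bound $p_j$.

Suppose that $|v_i(t)|\ge1$ for all $i$ and all $t\ge j$. Then the signs of $v(t)$ are constant for $t\ge j$. By Proposition \ref{newton}(ii), they are the signs of $x-F(x)$ at stage $j$. On $\mathcal E$ the trajectory has a limit point $y$. It solves (\ref{lcp}), with $F_i(y)=0$ on $I$ and $y_i=0$ off $I$. In particular $q_I$ lies in the range of $M_{II}$. Since $q$ has a density and there are finitely many sets $I$, the matrix $M_{II}$ is almost surely invertible. So the test succeeds.

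Let $f(v)=(2-|v|)_+$. If $|v_i|<1$ somewhere on $[j,j+1]$, then by Lemma \ref{step}(i)
$$
1\le\sup_{[j,j+1]}f(v_i)\le\int_j^{j+1}\Big(f(v_i)+\Big|\frac d{dt}f(v_i)\Big|\Big)dt\le C\int_j^{j+1}\kappa\,\one_{\{|v_i|\le2\}}\,dt .
$$
By the Cauchy--Schwarz inequality, Lemma \ref{random} and Proposition \ref{moment}, this happens on $\mathcal E$ with probability at most $CV(r(j)/\sigma)^{1/2}$. We sum over $i$ and over the later unit intervals:
\begin{equation}\label{pj}
p_j\le CnV(R/\sigma)^{1/2}e^{-j/2}\le e^{CL-j/2}.
\end{equation}

Next we count the bisections. Let $[t,t+h]\subset[j,j+1]$ be a dyadic interval, with $h=2^{-k}$. By Lemma \ref{step}(ii), it can be split only if (\ref{good}) fails. Since $\kappa$ is locally bounded, every call terminates. The interval is deterministic, so Proposition \ref{moment} applies at each of its points. Hence the left side of (\ref{good}) has second moment at most $Ch^2V^2$ on $\mathcal E$. The probability that $\mathcal E$ holds and the interval is split is thus at most $\min(p_j,C4^{-k}V^2)$.

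By quadratic convergence, a call with $h=2^{-k}$ costs at most $C\log(k+2)$ iterations, apart from its recursive calls. So the expected cost of $\mathrm{Advance}(j,1)$ and of the next stopping test is at most
$$
Cp_j+C\sum_{k\ge0}2^k\log(k+2)\min(p_j,4^{-k}V^2).
$$
The terms decrease geometrically on both sides of $2^k\approx V/\sqrt{p_j}$. Since $\log V\le CL$, this quantity is at most
$$
CV\sqrt{p_j}\,\log\big(2+\log(V/\sqrt{p_j})\big)\le CVp_j^{1/3}\log L .
$$
Finally $\sum_jp_j^{1/3}\le CL$, by (\ref{pj}) and $p_j\le1$.
\end{proof}

\noindent{\bf Two examples}:
\begin{enumerate}
\item For $\lambda=2$ the bound is $\widetilde O(\sqrt n)$, as one expects for the central path.
\item For $\lambda=1$ it is $\widetilde O(n\sqrt{R/\sigma})$. The exponent of $\sigma$ is the one found in \cite{BH} for the simplex method, in a different model.
\end{enumerate}

The next corollary removes the assumptions on the starting point and on the trajectory. It uses an artificial variable, as in \cite{KMY}. The condition on $\|M\|_2$ only fixes the units of $F$.

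\begin{cor}
Assume $(H0)$ and $\|M\|_2\le1/2$. Let $q=\bar q+\sigma g$, where $g$ is a standard Gaussian vector, and let $K\ge\sigma$. The algorithm, applied from an explicit point to a problem with one more variable, takes an expected number of iterations
$$\widetilde O\big(\sqrt n\,(n^{5/2}K/\sigma)^\gamma\big).$$
Almost surely, it returns a solution of (\ref{lcp}) whenever there is one with $\|x\|_2+\|F(x)\|_2\le K$.
\end{cor}

\begin{proof}
If $\|q\|_2>K$ there is no such solution, and we stop. Otherwise let $K_1=C_1K$ with $C_1$ a large constant, and $p=\one-M\one$. Then $p^\top\one\ge n/2$ and $\|p\|_2\le\frac32\sqrt n$. Draw a standard Gaussian $g_0$ conditioned on $|g_0|\le1$, and set
$$
\hat M=\begin{pmatrix}M&p\\-p^\top&0\end{pmatrix},\qquad\hat q=\begin{pmatrix}q\\K_1(1+p^\top\one)+\sigma g_0\end{pmatrix},\qquad\hat F(x)=\hat Mx+\hat q .
$$
The point $\hat x=K_1\one$ has $\hat F(\hat x)=K_1\one+(q,\sigma g_0)$, so it is strictly feasible. Take $r_0=K_1/X_0$ and apply (\ref{star}) with $\tilde x=\hat x$. The vectors $v,y,y'$ have Euclidean norm at most $CK/K_1$, and $\mu\le C$. Hence $\nu(\hat x,r_0)\le c_0$.

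On $r\Gamma$ with $r\le r_0$, either $\min(x_i,s_i)\le K_1/4$ or $\max(x_i,s_i)\le CK_1$. So $x_is_i\le\frac14K_1(x_i+s_i)+CK_1^2$, and (\ref{apriori}) with $\varepsilon=0$ gives $(H2)$ with $R=CnK_1$.

We may drop the conditioning on $g_0$ and work on $\mathcal E=\{\|q\|_2\le K,\ |g_0|\le1\}$, at the price of a factor $2$. Then $\hat q$ is Gaussian with covariance $\sigma^2I$, and $\|\hat M\|_2\le2\sqrt n$. So $\hat q$ has the law of $q'+\hat Ma-b$, where $q',a,b$ are independent Gaussian vectors and $a,b$ have covariance $\sigma^2(4n+1)^{-1}I$. Theorem \ref{main}, applied for fixed $q'$, gives the bound.

Finally, let $x^*$ solve (\ref{lcp}) with $\|x^*\|_2\le K$. Then $(x^*,0)$ solves the enlarged problem, and the last coordinate of $\hat F(x^*,0)$ is positive. By monotonicity, every solution $y$ of the enlarged problem has $y^\top\hat F(x^*,0)=0$. Its last coordinate therefore vanishes, and the others solve (\ref{lcp}).
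\end{proof}

\section{Lower bounds}

As in \cite{ABGJ}, we count the segments of a polygonal line that stays in a wide neighbourhood of the trajectory. For $x,s>0$, let $\varrho(x,s)$ be the number such that $(x,s)\in\varrho\Gamma$. It is continuous, increasing in each variable, and homogeneous of degree one. Put $\varrho_i=\varrho(x_i,F_i(x))$ and, for $\Theta\ge1$,
$$
\mathcal N_\Theta=\big\{x\text{ strictly feasible}:\ \max_i\varrho_i\le\Theta\min_i\varrho_i\big\}.
$$
For $\lambda=2$ we have $\varrho_i^2=x_iF_i(x)$, and this is a usual wide neighbourhood.

When our algorithm starts at $x^{(r_0)}$, the polygonal line through its iterates lies in $\mathcal N_\Theta$ for some $\Theta$ depending only on $\lambda$. Indeed, by (\ref{reg}) an iterate computed with the parameter $r$ has $\varrho_i\in[r/2,3r/2]$. The parameters of two successive steps differ by a factor at most $e$. From one iterate to the next, $v_i$ changes by $O(1)$ if $\lambda>1$, and $x_i-F_i$ changes by $O(r)$ if $\lambda=1$. So on the segment between them, one of $x_i,F_i$ varies by a bounded factor. The other lies between its two end values. Hence $\varrho_i\asymp r$ on the whole segment.

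In this section the constants may also depend on $\Theta$.

\begin{Th}\label{lower}
Fix $\lambda\ge1$ and $\Theta\ge1$. Let $\sigma\le c$, $J=\log_2(1/\sigma)$ and $CJ\le n\le\sigma^{-c}$. There are $M$ satisfying $(H0)$, $\bar q$ and $r_0$ with the following properties, when the $a_i,b_i$ of $(H1)$ are uniform on $[-\sigma/2,\sigma/2]$.

Assumption $(H2)$ always holds with $R=C$. Let $N$ be the least number of segments of a polygonal line in $\mathcal N_\Theta$ from $x^{(r_0)}$ to a point with $\max_i\varrho_i\le r_0/(4\Theta)$. Then
$$
\E N\ge c\,\frac{\sqrt n\,(n/\sigma)^\gamma}{J^4}\quad(\lambda<2),\qquad\quad N\ge c\,\frac{\sqrt n\,\sigma^{-\gamma}}J\quad(\lambda\ge2).
$$
\end{Th}

The construction turns the decrease of $r$ into a linear signal and folds this signal $d$ times. The folding part is a variant of Murty's triangular example \cite{Mur}. Repeated constraints were used to bend the central path in \cite{DNT}.

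\begin{proof}
We define the problem by giving $\bar s=M\bar x+\bar q$ as an affine function of $\bar x$. Recall that $\bar x=x+a$ and $\bar s=s+b$, where $s=F(x)$. A \emph{cell} is one pair $(\bar x_i,\bar s_i)$. If the construction uses fewer than $n$ cells, we add independent cells with $\bar s_i=\bar x_i$.

Call a point \emph{low} if it is strictly feasible and all $\varrho_i\le r_0$. The points $x^{(r)}$ with $r\le r_0$ are low. Of a polygonal line as in the statement, we keep only the part after the last time when $\max\varrho_i=r_0$. All its points are low, and at its first point all $\varrho_i\ge r_0/\Theta$.

\smallskip
\emph{The signal.} We shall choose $0<\chi\le1$ and $x_*>0$ such that
\begin{equation}\label{c1}
(x_*,\chi x_*)\in r_0\Gamma,\qquad24\,\Theta\sigma\le\chi x_* .
\end{equation}
Take $m$ cells with $\bar s_i=\chi\bar x_i$, and let $y$ be the mean of their $\bar x_i$. These cells satisfy $|s_i-\chi x_i|\le2\sigma$. Along $\varrho\Gamma$, the function $s-\chi x$ vanishes at $x=x_*\varrho/r_0$ and has slope at most $-\chi$. Hence
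$$|\bar x_i-x_*\varrho_i/r_0|\le3\sigma/\chi\le x_*/(8\Theta).$$
For an integer $m'\ge1$, set
$$
u_0=2\sqrt{\frac{m\chi}{m'}}\,\Big(y-\frac{5x_*}{8\Theta}\Big),\qquad U_0=\sqrt{\frac{m\chi}{m'}}\,\frac{x_*}{2\Theta}.
$$
Along our line, $u_0$ crosses $[-U_0,U_0]$ from one end to the other. At low points $|u_0|\le CU_0$.

\smallskip
\emph{The folds.} Let $0\le d\le J$ be an integer, and put $U_{j+1}=\frac12U_j(1-\frac1{2J})$. Then $U_d\ge2^{-d-1}U_0$. For $0\le j<d$, level $j$ consists of $m'$ cells and has a scale $\omega_j>0$. For each of its cells write $\xi=\omega_j\bar x$ and $\zeta=\bar s/\omega_j$. We define $\bar s$ and the next signal by
$$
\xi-\zeta=u_j,\qquad u_{j+1}=\frac{U_j}2-\frac1{m'}\sum_{\text{level }j}(\xi+\zeta).
$$
The resulting matrix is triangular with positive diagonal, so the problem is strictly feasible for all $a,b$.

To check $(H0)$, drop all the constant terms. The first $m$ cells contribute at least $m\chi y^2=m'u_0^2/4$ to $\bar x^\top\bar s$. Level $j$ contributes
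$$\sum\xi\zeta=\frac14\sum\big((\xi+\zeta)^2-u_j^2\big)\ge\frac{m'}4(u_{j+1}^2-u_j^2).$$
The sum telescopes, and
\begin{equation}\label{form}
\bar x^\top\bar s\ge m'u_d^2/4 .
\end{equation}

We shall choose the parameters so that, at low points, every cell of level $j$ satisfies
\begin{equation}\label{c2}
|\min(\xi,\zeta)|\le U_j/(8J).
\end{equation}
We have $\xi+\zeta=|u_j|+2\min(\xi,\zeta)$. So $u_{j+1}\le-U_{j+1}$ when $|u_j|\ge U_j$, and $u_{j+1}\ge U_{j+1}$ when $u_j=0$. Each crossing of $[-U_j,U_j]$ by $u_j$ thus produces two crossings at the next level. It follows that $u_d$ crosses $[-U_d,U_d]$ at least $2^d$ times, in alternating directions. An affine function is monotone on a segment, so $N\ge2^d$.

The same identity gives $|u_{j+1}|\le|u_j|+U_j$ and $u_{j+1}\le U_j$. Hence at low points
\begin{equation}\label{box}
|u_j|\le CU_0,\qquad\xi\le CU_j,\qquad\zeta\le CU_0\qquad\text{on level }j .
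\end{equation}

\smallskip
\emph{First case: $\lambda\ge2$.} Take $m=\lfloor n/2\rfloor$, $m'=1$, $\omega_j=1$, $x_*=1$ and $\chi=24\Theta\sigma$. Define $r_0$ by (\ref{c1}). For $v\ge0$ we have $X\asymp e^{(\lambda-1)v}$ and $S\asymp e^{-v}$, so
$$r_0\asymp\sigma^{1-1/\lambda},\qquad U_0\asymp\sqrt{n\sigma}.$$
At low points $|\min(\xi,\zeta)|\le X_0r_0+\sigma\le Cr_0$. Let $d$ be the largest integer with $2^d\le U_0/(C_2Jr_0)$, where $C_2$ is a large constant. If this integer is negative, take $d=0$. Then $d\le J$ and (\ref{c2}) holds. Assumption $(H2)$ follows from (\ref{box}), and
$$N\ge2^d\ge c\sqrt n\,\sigma^{1/\lambda-1/2}/J .$$

\smallskip
\emph{Second case: $\lambda<2$.} Take
$$
m=m'=\Big\lfloor\frac n{J+3}\Big\rfloor,\qquad\omega_j=U_j,\qquad\eta=\frac1{16J},\qquad\tau=\frac\sigma{16m}.
$$
Define $r_0$ by $(\eta,\tau)\in r_0\Gamma$, and let $\chi=1$, $x_*=X_0r_0$. Then $U_0\asymp r_0\le C$. Since $\Gamma$ is symmetric, every cell of a low point satisfies
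\begin{equation}\label{corner}
s>\tau\ \Longrightarrow\ x\le\eta,\qquad\quad x>\tau\ \Longrightarrow\ s\le\eta .
\end{equation}
Write $(\eta,\tau)=r_0(X(v),S(v))$ with $v>0$. From $S\asymp e^{-v}$ we get $v\le CJ$. Together with $X\le C(1+v)e^{(\lambda-1)v}$, this gives $\eta^{1/\lambda}\tau^{1-1/\lambda}\le CJr_0$. Thus
\begin{equation}\label{r0}
r_0\ge c\,J^{-2}(\sigma/m)^{1-1/\lambda}.
\end{equation}
Now $1-1/\lambda<1/2$ and $m\le\sigma^{-c}$, so $r_0/\sqrt{\sigma J}$ is as large as we wish. Hence (\ref{c1}) holds, and there is a largest integer $d\ge0$ with $2^{-d-1}U_0\ge6\sqrt{\sigma J}$. It satisfies $d\le J$. By (\ref{corner}),
$$|\min(\xi,\zeta)|\le\max\big((\eta+\sigma)U_j,\ 2\sigma/U_j\big),$$
which gives (\ref{c2}). By (\ref{box}), all the cells built so far are bounded by $C$ at low points.

We now add $m$ pairs of cells, which force many turns during each crossing. For $i=1,\dots,m$ let
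$$
\bar s_i'=\bar x_i''-f,\qquad\bar s_i''=1-\bar x_i',\qquad\text{where}\quad f=\sqrt\sigma\,u_d-\sigma Y,\quad Y=\frac1m\sum_i\bar x_i' .
$$
There are $m(d+3)\le n$ cells in all. The new cells add $-mfY$ to the quadratic form. By (\ref{form}) the total is at least $m(u_d/2-\sqrt\sigma\,Y)^2$, so $(H0)$ holds. The problem remains strictly feasible: take $\bar x_i'=1/2$ and $\bar x_i''$ large.

At feasible points $-\sigma\le\bar x_i'\le1+\sigma$, and
$$x_i''-s_i'=f-f_i,\qquad\text{where}\quad f_i=a_i''-b_i'\in[-\sigma,\sigma].$$
One of $x_i',s_i''$ exceeds $\eta$. So at low points $\min(s_i',x_i'')\le\tau$, by (\ref{corner}). Since $|f|\le C$ there, the new cells are bounded too, and $(H2)$ holds. Again by (\ref{corner}), at low points
$$
f<f_i-\tau\ \Longrightarrow\ \bar x_i'\le0.1,\qquad\quad f>f_i+\tau\ \Longrightarrow\ \bar x_i'\ge0.9 .
$$
Therefore $f$ cannot cover $[f_i-2\tau,f_i+2\tau]$ on a single segment. Otherwise $\bar x_i'$ would be an affine function of $f$ on this segment, and it would be at least $1.3$ where $f=f_i+2\tau$.

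We have $\sqrt\sigma\,U_d\ge6\sigma$ and $|\sigma Y|\le2\sigma$. So $f$ crosses $[-4\sigma,4\sigma]$ during each of the $2^d$ crossings of $u_d$. Each crossing thus contains, for every $i$, a vertex at which $|f-f_i|<2\tau$. Call $i$ \emph{isolated} if $|f_i-f_k|\ge4\tau$ for all $k\ne i$. Distinct isolated indices give distinct vertices. The $f_i$ are independent and have densities at most $1/\sigma$, so each index is isolated with probability at least $1-8m\tau/\sigma=1/2$. With (\ref{r0}) we obtain
$$
\E N\ge2^{d-1}m\ge c\,\frac{mr_0}{\sqrt{\sigma J}}\ge c\,J^{-5/2}\,m^{1/\lambda}\sigma^{1/2-1/\lambda}.
$$
Since $m\ge cn/J$ and $1/\lambda=1/2+\gamma$, this is the stated bound.
\end{proof}

\noindent{\bf Comment}: Multiplying $\bar q,a,b$ and $r_0$ by one number gives the same result for any $R$, in terms of $R/\sigma$. In the range of Theorem \ref{lower}, the upper and lower bounds therefore agree up to logarithms for $1\le\lambda\le2$. For $\lambda>2$ they agree in $R/\sigma$, and a factor $n^\gamma$ remains between them. The choice $n\asymp J$ shows that for $\lambda\ne2$ some instances need $2^{cn}$ segments, so Theorem \ref{main} has no worst-case analogue. The lower bounds do not apply to methods that leave the neighbourhood $\mathcal N_\Theta$.

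\begin{rem}
The convergence theorem of \cite{HM} assumes only the $P_0$ property. This is not enough for Theorem \ref{main}, for any $\lambda$. Take the signal above with $m=m'=\chi=1$, and put $y_0=u_0/U_0$. At level $j$ use three cells
$$\bar s_k=\bar x_k-(y_j-k/2),\quad k=-1,0,1,\qquad y_{j+1}=-1+4(\bar x_{-1}-2\bar x_0+\bar x_1).$$
The matrix is triangular with unit diagonal, so it is a $P$-matrix. Fix constants $r_0$ and $\sigma$ that satisfy (\ref{c1}) and $X_0r_0+\sigma\le1/32$. At low points $|\bar x_k-(y_j-k/2)_+|\le1/32$, hence
$$|y_{j+1}-\max(-1,1-4|y_j|)|\le1/2 .$$
Each crossing of $[-1/2,1/2]$ by $y_j$ gives two crossings by $y_{j+1}$. So $N\ge2^{(n-1)/3}$ for every perturbation, although $R/\sigma$ is bounded.
\end{rem}

\begin{thebibliography}{BBHK}

\bibitem[ABGJ]{ABGJ} X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig. Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. 2 (2018), 140--178.

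\bibitem[BBHK]{BBHK} E. Bach, A. E. Black, S. Huiberts, S. Kafer. Beyond smoothed analysis: analyzing the simplex method by the book. Preprint, 2025.

\bibitem[BH]{BH} E. Bach, S. Huiberts. Optimal smoothed analysis of the simplex method. Proc. FOCS 2025.

\bibitem[BV]{BV} R. Beier, B. V\"ocking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput. 35 (2006), 855--881.

\bibitem[BX]{BX} J. Burke, S. Xu. Complexity of a noninterior path-following method for the linear complementarity problem. J. Optim. Theory Appl. 112 (2002), 53--76.

\bibitem[CM]{CM} C. Chen, O. L. Mangasarian. A class of smoothing functions for nonlinear and mixed complementarity problems. Comput. Optim. Appl. 5 (1996), 97--138.

\bibitem[DDLZ]{DDLZ} Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang. Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026).

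\bibitem[DNT]{DNT} A. Deza, E. Nematollahi, T. Terlaky. How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds. Math. Program. 113 (2008), 1--14.

\bibitem[DST]{DST} J. Dunagan, D. A. Spielman, S.-H. Teng. Smoothed analysis of condition numbers and complexity implications for linear programming. Math. Program. 126 (2011), 315--350.

\bibitem[HM]{HM} M. Haddou, P. Maheux. Smoothing methods for nonlinear complementarity problems. arXiv:1006.2030 (2010).

\bibitem[KMY]{KMY} M. Kojima, S. Mizuno, A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. Math. Program. 44 (1989), 1--26.

\bibitem[KS]{KS} J. A. Kelner, D. A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. Proc. STOC 2006.

\bibitem[LS]{LS} Y. T. Lee, A. Sidford. Path finding methods for linear programming. Proc. FOCS 2014.

\bibitem[Mur]{Mur} K. G. Murty. Computational complexity of complementary pivot methods. Math. Programming Stud. 7 (1978), 61--73.

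\bibitem[ST]{ST} D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM 51 (2004), 385--463.

\bibitem[XB]{XB} S. Xu, J. V. Burke. A polynomial time interior-point path-following algorithm for LCP based on Chen--Harker--Kanzow smoothing techniques. Math. Program. 86 (1999), 91--103.

\bibitem[Ye]{Ye} Y. Ye. On the finite convergence of interior-point algorithms for linear programming. Math. Program. 57 (1992), 325--335.

\end{thebibliography}
\end{document}
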